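# Propagation of Error Bounds along the Solution Set of a Smooth Monotone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Superlinearly convergent methods for the monotone nonlinear complementarity problem (NCP) with nonunique solutions assume error bounds at the limit of the iterates, a point that is not known in advance. We ask whether it matters which solution is the limit. The mapping is assumed to be continuously differentiable and monotone on the whole space. We show that, if it is twice differentiable at the solutions, then the linearizations of the NCP at its different solutions all have the same solution set. Hence a single linearization decides whether the Lipschitzian error bound holds at every solution. More generally, an error bound with exponent $\gamma$ at one solution passes to every solution near which the solution set is delimited, within its affine hull, only by the inequalities of the problem. The resulting exponent is $\gamma/(1+\gamma)$ in general, $1$ if $\gamma=1$ and the mapping is twice differentiable, any positive number below $\gamma$ if it is $C^\infty$, and $\gamma$ if it is analytic. Examples show that $\gamma/(1+\gamma)$ is sharp, and that a locally Lipschitzian Jacobian cannot replace twice differentiability.

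## 1 Introduction

Given a mapping $F:\Re^n\to\Re^n$, we consider the nonlinear complementarity problem

$$\mathrm{NCP}(F):\quad x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0 .$$

Our standing assumptions are that $F$ is continuously differentiable and monotone on all of $\Re^n$, and that the solution set $X^*$ is nonempty. We measure the residual by $r(x):=\|\min\{x,F(x)\}\|$. A solution $x^*$ splits the indices into

$$P^*:=\{i\mid x^*_i>0\},\qquad N^*:=\{i\mid F_i(x^*)>0\},\qquad C^*:=\{i\mid x_i^*=F_i(x^*)=0\}.$$

Dan, Yamashita and Fukushima [5] estimate these sets at the limit $x^*$ of the proximal point algorithm of [16], and then apply a Levenberg-Marquardt method to the smooth system

$$G_{x^*}(x):=\big(F_{P^*}(x),\ x_{N^*},\ F_{C^*}(x),\ x_{C^*}\big)=0 .$$

Their convergence theorem needs neither uniqueness nor nondegeneracy, but it assumes two error bounds. Assumption 3.1 (ii) of [5] asks, up to an equivalent choice of the residual, for constants $\kappa,\varepsilon_0>0$ such that

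$$r(x)\le\varepsilon_0\ \Longrightarrow\ \mathrm{dist}(x,X^*)\le\kappa\, r(x). \tag{1.1}$$

Assumption 3.2 of [5] asks for a constant $\kappa>0$ such that

$$\mathrm{dist}\big(x,G_{x^*}^{-1}(0)\big)\le\kappa\|G_{x^*}(x)\|\quad\text{for all $x$ near $x^*$}. \tag{1.2}$$

Since $x^*$ depends on the initial point, these bounds are in effect needed at every solution. This raises the question that we study. *If an error bound holds at one solution, at which other solutions must it hold?*

Error bounds at nonisolated solutions have been studied mainly at one solution at a time. For smooth equations, Behling and Iusem [1] showed that an error bound forces the Jacobian to have constant rank at nearby solutions. Izmailov, Kurennoy and Solodov [12] characterized the bound through the tangent cone of the solution set, and called a solution critical when it fails. For complementarity systems, see the piecewise error bounds of [9] and the sufficient conditions of [13]. Hölderian bounds are the hypothesis of recent work on Newton-like methods for monotone inclusions [14]. In general, critical and noncritical solutions coexist in one solution set. When $F$ is a gradient, the error bound amounts to quadratic growth [6], which can be moved along the solution set by the convexity of the objective function. A monotone mapping has no such function, and we are not aware of earlier results that compare its error bounds at distant solutions.

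We first prove a rigidity theorem for the Jacobian $F'$. For $y\in X^*$, let

$$F_y(x):=F(y)+F'(y)(x-y),$$

and let $Q(y)$ be the solution set of the linear complementarity problem NCP($F_y$). The matrix $F'(y)$ generally varies with $y$. Nevertheless, if $F$ is twice differentiable at the solutions, then $Q(y)$ does not, and neither does the null space of any principal submatrix of $F'(y)$. No error bound is assumed here. The result resembles the constancy of rank along the rulings of a developable hypersurface [10]. It implies that a single polyhedron $Q$ determines where each of the two error bounds holds. When $X^*$ is bounded, (1.1) holds exactly when $Q$ is bounded and its vertices solve NCP($F$), and then (1.2) holds at every solution.

We then determine where Hölderian error bounds propagate, and estimate the loss in the exponent. Loss can occur only on the relative boundary of $X^*$, and it depends on the smoothness of $F$. For $C^\infty$ mappings, the supremum of the valid exponents is the same at all solutions at which any exponent is valid. This is false for $C^m$ mappings, for every finite $m$.

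Section 2 collects the tools. Section 3 contains the theorems and the examples that show their limits. Section 4 lists the questions that we leave open.

## 2 Preliminaries

### 2.1 Error bounds for NCP

**Definition 2.1** *Let $\gamma\in(0,1]$. We say that* EB($\gamma$) *holds at $x^*\in X^*$ if there is $\kappa>0$ such that $\mathrm{dist}(x,X^*)\le\kappa\,r(x)^\gamma$ for all $x$ near $x^*$.*

We use the following known facts.

**Theorem 2.1** (i) (Robinson [15]) *If $F$ is affine, then* EB(1) *holds at every solution.*

(ii) (Hoffman [11]) *The distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation of the system.*

(iii) ([8, Section 2.3]) *A variational inequality with a continuous, strongly monotone mapping over a nonempty closed convex set has a solution.*

(iv) ([8, Section 2.4]) *If $X^*$ is bounded, then there is $\hat x>0$ with $F(\hat x)>0$.*

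### 2.2 Flat pairs and the solution set

Let $\Psi$ be a monotone, possibly set-valued, mapping. Let $p^a\in\Psi(a)$, $p^b\in\Psi(b)$, $p\in\Psi(u)$ and $\theta\in[0,1]$. Then

$$\big(u-\theta a-(1-\theta)b\big)^T\big(p-\theta p^a-(1-\theta)p^b\big)\ \ge\ -\theta(1-\theta)(a-b)^T(p^a-p^b), \tag{2.1}$$

because the left side exceeds the right side by $\theta(u-a)^T(p-p^a)+(1-\theta)(u-b)^T(p-p^b)$. This is the two-point case of the transportation formula of Burachik, Sagastizábal and Svaiter [2].

We call $x,y$ a *flat pair* if $(x-y)^T(F(x)-F(y))=0$. The next lemma is essentially known; compare the convexity of extended solution sets in [7] and the description of solution sets in [4, Section 3.1].

**Lemma 2.1** (i) *$F$ is affine on the segment joining a flat pair.*

(ii) *Any $x,y\in X^*$ form a flat pair and satisfy $x^TF(y)=y^TF(x)=0$. The set $X^*$ is closed and convex.*

(iii) *For $y\in X^*$, we have $F=F_y$ on $X^*$, and $X^*$ is contained in the polyhedron*

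$$Q(y)=\{x\ge0\mid F_y(x)\ge0,\ (F'(y)+F'(y)^T)(x-y)=0,\ x^TF(y)+y^TF_y(x)=0\}.$$

(iv) *For $x^*\in X^*$, we have $\|F(x)-F_{x^*}(x)\|=o(\mathrm{dist}(x,X^*))$ as $x\to x^*$.*

**Proof:** For a flat pair $a,b$, put $u=\theta a+(1-\theta)b+sw$ in (2.1), divide by $s>0$ and let $s\to0$. Since $w$ is arbitrary, (i) follows. For solutions $x$ and $y$,

$$0\le(x-y)^T(F(x)-F(y))=-x^TF(y)-y^TF(x)\le0 .$$

Together with (i), this proves (ii). By (i), $F(x)-F(y)=F'(y)(x-y)$, so $F=F_y$ on $X^*$. Applying (ii) to the monotone mapping $F_y$ shows that every point of $Q(y)$ satisfies the displayed conditions. Conversely, these conditions give $x^TF_y(x)=0$. Finally, $F-F_{x^*}$ vanishes on $X^*$ and its Jacobian tends to zero as $x\to x^*$, which proves (iv). □

Let $\mathcal A$ be the affine hull of $X^*$. Let $\bar P$ and $\bar N$ be the sets of indices $i$ for which $x_i$ and $F_i(x)$, respectively, are positive at some solution. These sets are disjoint by Lemma 2.1 (ii), and we let $\bar C$ contain the remaining indices. Every $y$ in the relative interior $\mathrm{ri}\,X^*$ satisfies $y_{\bar P}>0$ and $F_{\bar N}(y)>0$.

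The mappings $F_y$, $y\in X^*$, agree on $\mathcal A$. On $\mathcal A$ we also have $x_i=0$ for $i\notin\bar P$ and $(F_y(x))_i=0$ for $i\notin\bar N$. Hence the polyhedron

$$\hat X:=Q(y)\cap\mathcal A=\{x\in\mathcal A\mid x\ge0,\ F_y(x)\ge0\} \tag{2.2}$$

contains $X^*$ and does not depend on $y$. We define

$$X^\circ:=\{x^*\in X^*\mid X^*\text{ and }\hat X\text{ coincide near }x^*\}.$$

Thus $X^\circ$ consists of the solutions near which $X^*$ is delimited in $\mathcal A$ only by the inequalities of the problem. It contains $\mathrm{ri}\,X^*$.

### 2.3 Error bounds at a single solution

The following elementary tool is a monotone counterpart of the tangent cone criterion in [12].

**Lemma 2.2** *Let $x^*\in X^*$, and let $\Phi$ be the smallest face of $Q(x^*)$ containing $x^*$.*

(i) EB(1) *holds at $x^*$ if and only if $X^*$ contains a neighborhood of $x^*$ in $Q(x^*)$.*

(ii) *The bound (1.2) holds at $x^*$ if and only if $X^*$ contains a neighborhood of $x^*$ in $\Phi$.*

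**Proof:** (i) By Lemma 2.1 (iv), $r(x)$ and the residual of NCP($F_{x^*}$) differ by $o(\mathrm{dist}(x,X^*))$. If EB(1) holds, then points $x\in Q(x^*)$ satisfy $\mathrm{dist}(x,X^*)=o(\mathrm{dist}(x,X^*))$, so those near $x^*$ lie in $X^*$. Conversely, if $X^*=Q(x^*)$ near $x^*$, then Theorem 2.1 (i) gives $\mathrm{dist}(x,X^*)\le\kappa r(x)+o(\mathrm{dist}(x,X^*))$, which is EB(1).

(ii) Let $\bar G$ be the affine mapping obtained from $G_{x^*}$ by replacing $F$ with $F_{x^*}$. Let $Z$ and $\bar Z$ be the zero sets of $G_{x^*}$ and $\bar G$. Near $x^*$, the strict inequalities indexed by $P^*$ and $N^*$ persist, so $Z\subseteq X^*$ and $\bar Z\subseteq Q(x^*)$ there. The set $Q(x^*)\cap\bar Z$ is a face of $Q(x^*)$ with $x^*$ in its relative interior, so it equals $\Phi$. Near $x^*$ we therefore have $\bar Z=\Phi$, $Z=X^*\cap\Phi$ and $\|G_{x^*}(x)-\bar G(x)\|=o(\mathrm{dist}(x,Z))$. The argument of (i) now applies, with Theorem 2.1 (ii) in place of Theorem 2.1 (i). □

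The polyhedron in this lemma is attached to the point $x^*$, so the lemma does not compare different solutions.

## 3 Propagation of error bounds

### 3.1 Invariance of the linearized problem

We say that $F$ is twice differentiable at $x$ if $F'$ is differentiable at $x$.

**Theorem 3.1** *Let $x,y$ be a flat pair, and suppose that $F$ is twice differentiable at $x$. Then*

$$v^TF'(x)v=0\ \Longrightarrow\ F'(y)v=F'(x)v .$$

**Proof:** Let $W$ be the skew-symmetric part of $F'(x)$, and replace $F$ by $z\mapsto F(x+z)-F(x)-Wz$. This preserves monotonicity. Now $F(0)=0$, the matrix $S:=F'(0)$ is symmetric and positive semidefinite, and $Sv=0$. The points $0$ and $d:=y-x$ form a flat pair, and we must show that $F'(d)v=0$. By Lemma 2.1 (i), $F(td)=tSd$ for $t\in[0,1]$. Flatness gives $d^TSd=0$. Hence $Sd=0$, and $F$ vanishes on the segment $[0,d]$.

Write $F(z)=Sz+q(z)+o(\|z\|^2)$, where $q$ is homogeneous quadratic. For $a,b\in\ker S$ and real $s\to0$,

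$$0\le(sa-sb)^T(F(sa)-F(sb))=s^3(a-b)^T(q(a)-q(b))+o(|s|^3).$$

Since $s$ can have either sign, the coefficient of $s^3$ vanishes. With $a=v$ and $b=\lambda d$, this says that

$$(v-\lambda d)^T\big(q(v)-\lambda^2q(d)\big)=0\qquad\forall\lambda\in\Re .$$

The coefficient of $\lambda$ gives $d^Tq(v)=0$. As $F(sv)=s^2q(v)+o(s^2)$, we conclude that

$$(sv-d)^T\big(F(sv)-F(d)\big)=o(s^2). \tag{3.1}$$

Fix $\theta\in(0,1)$ and $w\in\Re^n$. Apply (2.1) with $a=sv$, $b=d$ and $u=(1-\theta)d+s(\theta v+w)$. By (3.1),

$$s\,w^T\big(F(u)-\theta F(sv)\big)\ge o(s^2).$$

Since $F((1-\theta)d)=0$, dividing by $s^2$ and letting $s\to0$ yields

$$w^TF'((1-\theta)d)\,(\theta v+w)\ge0 .$$

This holds for all $w$, so the term linear in $w$ vanishes. Thus $F'((1-\theta)d)v=0$, and letting $\theta\to0$ completes the proof. □

**Theorem 3.2** *Let $x,y\in X^*$. If $F$ is twice differentiable at $x$, then $Q(x)\subseteq Q(y)$.*

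*If $F$ is twice differentiable at every solution, then $Q(y)$ is the same polyhedron for all $y\in X^*$. In that case, for each index set $I$, the principal submatrix $F'(y)_{II}$ has the same null space for all $y\in X^*$.*

**Proof:** Let $z\in Q(x)$ and $v:=z-x$. By Lemma 2.1, $v^TF'(x)v=0$, the points $x,y$ form a flat pair, and $F_y(x)=F(x)$. Theorem 3.1 gives

$$F_y(z)=F_y(x)+F'(y)v=F(x)+F'(x)v=F_x(z),$$

so $z\in Q(y)$. Similarly, if $v$ is supported in $I$ and $F'(x)_{II}v_I=0$, then $v^TF'(x)v=0$, and hence $F'(y)_{II}v_I=0$. Exchanging $x$ and $y$ proves the remaining assertions. □

We can now locate both error bounds of [5] from a single linearization.

**Theorem 3.3** *Suppose that $F$ is twice differentiable at every solution. Fix any $y\in X^*$ and let $Q:=Q(y)$. Then* EB(1) *holds exactly at the interior points of $X^*$ relative to $Q$. The bound (1.2) holds at $x^*$ exactly when $X^*$ contains a neighborhood of $x^*$ in the smallest face of $Q$ containing $x^*$. Moreover, the following statements are equivalent.*

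**(a):** EB(1) *holds at every solution.*

**(b):** $X^*=Q$.

**(c):** EB(1) *holds at one solution, and (1.2) holds at every solution.*

*If $X^*$ is bounded, they are also equivalent to each of the following.*

**(d):** *$Q$ is bounded, and its vertices solve* NCP($F$).

**(e):** *The bound (1.1) holds.*

**Proof:** The two characterizations follow from Lemma 2.2 and Theorem 3.2, and they show that (b) implies (a) and (c). Under (a), $X^*$ is open and closed in the connected set $Q$, so (b) holds.

Under (c), the sets $X^*$ and $Q$ have the same affine hull, so $X^*\cap\mathrm{ri}\,Q\ne\emptyset$. At the points of this intersection the smallest face is $Q$ itself. Hence the intersection is open and closed in $\mathrm{ri}\,Q$. It follows that $\mathrm{ri}\,Q\subseteq X^*$, and (b) holds.

Now let $X^*$ be bounded. Since $X^*$ is convex, (b) and (d) are equivalent. Clearly (e) implies (a). Suppose that (a) holds and (e) fails. Then there are points $x^j\notin X^*$ with $r(x^j)\to0$ and $\mathrm{dist}(x^j,X^*)/r(x^j)\to\infty$. Put $e^j:=\min\{x^j,F(x^j)\}$. The vectors $x^j-e^j$ and $F(x^j)-e^j$ are nonnegative and orthogonal. With $\hat x$ as in Theorem 2.1 (iv), monotonicity gives

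$$(x^j-e^j)^T(F(\hat x)-e^j)+(F(x^j)-e^j)^T(\hat x-e^j)\le(\hat x-e^j)^T(F(\hat x)-e^j).$$

Since $e^j\to0$, the sequence $\{x^j\}$ is bounded. Any accumulation point is a solution at which EB(1) fails, a contradiction. □

### 3.2 Hölderian error bounds

For exponents below one, the linearization carries too little information. Instead we move an approximate solution from the vicinity of $x^*$ to the vicinity of a solution where a bound is known. The move uses a Brøndsted-Rockafellar type argument, as in [3]. Its cost is controlled by how nearly affine $F$ remains when a segment of solutions is prolonged beyond $X^*$.

**Lemma 3.1** *Suppose that* EB($1/k$) *holds at $y\in\mathrm{ri}\,X^*$, where $k\ge1$ is real, and let $x^*\in X^\circ$. For a point $x$, let $\bar x$ be the nearest solution, and put*

$$\rho:=\|x-\bar x\|,\qquad\varepsilon:=r(x),\qquad a_\delta:=\bar x-\delta(y-\bar x),\qquad\omega(\delta):=\|F(a_\delta)-F_y(a_\delta)\| .$$

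*There is $c>0$ such that every $x$ near $x^*$ satisfies either $\rho\le c\,\varepsilon$ or both of the inequalities*

$$\rho^{k+1}\le c\,\varepsilon, \tag{3.2}$$

$$\rho^{k+1}\le\frac{c}{\delta}\big(\varepsilon\rho+\omega(\delta)(\rho+\delta)\big)\qquad\forall\delta\in(0,1]. \tag{3.3}$$

**Proof:** All constants below, including those in $O(\cdot)$, are independent of $\delta$ and of $x$ near $x^*$.

*Step 1: the distance to $\mathcal A$.* Since $x^*\in X^\circ$, we have $\rho=\mathrm{dist}(x,\hat X)$. The point $x$ violates $x\ge0$ by at most $\varepsilon$. By Lemma 2.1 (iv), it violates $F_{x^*}(x)\ge0$ by at most $\varepsilon+o(\rho)$. Apply Theorem 2.1 (ii) to (2.2), written with $F_{x^*}$, and absorb the term $o(\rho)$. This gives

$$\rho\le c_1\big(\mathrm{dist}(x,\mathcal A)+\varepsilon\big). \tag{3.4}$$

*Step 2: a reduced problem.* Let $D:=\{z\mid z_{\bar N}=0,\ z_{\bar C}\ge0\}$ and $\Psi:=F+\mathcal N_D$, where

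$$\mathcal N_D(z)=\{\nu\mid\nu_{\bar P}=0,\ \nu_{\bar C}\le0,\ \nu_{\bar C}^Tz_{\bar C}=0\}$$

is the normal cone to $D$ at $z\in D$. The mapping $\Psi$ is monotone, $\mathcal A\subseteq D$, and $0\in\Psi(y)$.

Put $e:=\min\{x,F(x)\}$, $x':=x-e$ and $s:=F(x)-e$. Then $x'$ and $s$ are nonnegative and orthogonal, so

$$0\le(x-y)^T(F(x)-F(y))=-x'^TF(y)-y^Ts+O(\varepsilon).$$

Since $F_{\bar N}(y)>0$ and $y_{\bar P}>0$, we obtain $x'_{\bar N}=O(\varepsilon)$ and $s_{\bar P}=O(\varepsilon)$. Let $z$ be $x'$ with its components in $\bar N$ replaced by zero, and define

$$p_{\bar P}:=F_{\bar P}(z),\qquad p_{\bar C}:=F_{\bar C}(z)-s_{\bar C},\qquad p_{\bar N}:=0 .$$

Then $p\in\Psi(z)$ and $\|z-x\|+\|p\|=O(\varepsilon)$.

We may assume that $\rho>c_2\varepsilon$ for a large constant $c_2$, since otherwise the first alternative holds. In particular $\rho>0$ and $\varepsilon>0$. By (3.4), the number $\sigma:=\mathrm{dist}(z,\mathcal A)$ then satisfies

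$$\frac{\rho}{2c_1}\le\sigma\le\|z-\bar x\|\le2\rho. \tag{3.5}$$

*Step 3: moving to $y$.* Choose a ball $B$ centered at $y$ on which $\mathrm{dist}(u,X^*)\le\kappa\,r(u)^{1/k}$, $u_{\bar P}>0$ and $F_{\bar N}(u)>0$. Checking the three index sets separately shows that

$$u\in B,\quad p'\in\Psi(u)\quad\Longrightarrow\quad r(u)\le\|p'\|. \tag{3.6}$$

Fix $\theta\in(0,1)$ so small that $2\theta\|z-y\|$ is less than the radius of $B$ for all $x$ near $x^*$. Put

$$\bar u:=\theta z+(1-\theta)y,\qquad g:=p^T(z-y)\ge0,\qquad\lambda:=\frac{4(g+\varepsilon\rho)}{\theta\sigma^2}.$$

By Theorem 2.1 (iii), there is $u\in D$ such that $p':=\theta p-\lambda(u-\bar u)\in\Psi(u)$. Inequality (2.1), applied to $p\in\Psi(z)$ and $0\in\Psi(y)$, gives $\lambda\|u-\bar u\|^2\le\theta g$. Therefore

$$\|u-\bar u\|\le\frac{\theta\sigma}{2},\qquad\|p'\|\le\|p\|+\frac{2(g+\varepsilon\rho)}{\sigma}.$$

Since $\sigma\le\|z-y\|$, we have $u\in B$. Since $\mathrm{dist}(\bar u,\mathcal A)=\theta\sigma$, we have $\mathrm{dist}(u,X^*)\ge\theta\sigma/2$. The error bound on $B$ and (3.6) now give $(\theta\sigma/2)^k\le\kappa^k\|p'\|$. By (3.5),

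$$\rho^{k+1}=O(g+\varepsilon\rho). \tag{3.7}$$

*Step 4: estimating $g$.* Clearly $g=O(\varepsilon)$, which proves (3.2). Next let $d:=y-\bar x$, and let $p^\delta$ be $F(a_\delta)$ with its components in $\bar N$ replaced by zero. Since $a_\delta\in\mathcal A$, we have $p^\delta\in\Psi(a_\delta)$. Since $(F_y(a_\delta))_i=0$ for $i\notin\bar N$, we have $\|p^\delta\|\le\omega(\delta)$. Monotonicity gives $(p-p^\delta)^T(z-\bar x+\delta d)\ge0$, and hence

$$-\delta\,p^Td\le\|p\|\,\|z-\bar x\|+\omega(\delta)\big(\|z-\bar x\|+\delta\|d\|\big).$$

Substituting this into $g=p^T(z-\bar x)-p^Td$ and using (3.5) and (3.7), we obtain (3.3). □

**Theorem 3.4** *Suppose that* EB($\gamma$) *holds at some solution, and let $x^*\in X^\circ$. Then the following statements hold at $x^*$.*

(i) EB($\gamma/(1+\gamma)$) *holds.*

(ii) *If $x^*\in\mathrm{ri}\,X^*$, then* EB($\gamma$) *holds.*

(iii) *If $\gamma=1$ and $F$ is twice differentiable at $x^*$, then* EB(1) *holds.*

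(iv) *If $F$ is $C^m$, then* EB($m\gamma/(m+1+\gamma)$) *holds.*

(v) *If $F$ is real analytic, then* EB($\gamma$) *holds. In this case $X^\circ=X^*$.*

*At a solution outside $X^\circ$,* EB(1) *always fails. If $F$ is $C^\infty$, then* EB($\gamma'$) *fails there for every $\gamma'\in(0,1]$.*

**Proof:** An error bound at a solution also holds at nearby solutions. We may therefore assume that EB($\gamma$) holds at some $y\in\mathrm{ri}\,X^*$. Put $k:=1/\gamma$. In using Lemma 3.1 we need only consider its second alternative.

Statement (i) is (3.2). For (ii), fix $\delta>0$ so small that $a_\delta\in X^*$ for all $x$ near $x^*$. Then $\omega(\delta)=0$, and (3.3) gives $\rho^k=O(\varepsilon)$.

For (iii), Lemma 2.2 shows that $Q(y)=X^*$ near $y$. As $Q(y)$ is convex, it lies in $\mathcal A$, so $Q(y)=\hat X$. By Theorem 3.2 and (2.2),

$$Q(x^*)\subseteq Q(y)=\hat X\subseteq Q(x^*).$$

Hence $X^*=Q(x^*)$ near $x^*$, and Lemma 2.2 gives EB(1).

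For (iv), note that the restriction of $F-F_y$ to $\mathcal A$ vanishes on $X^*$, and that $X^*$ is the closure of its interior in $\mathcal A$. The derivatives of this restriction up to order $m$ therefore vanish on $X^*$. By Taylor's theorem,

$$\|F(a)-F_y(a)\|=O\big(\mathrm{dist}(a,X^*)^m\big)\quad\text{on bounded subsets of }\mathcal A. \tag{3.8}$$

Thus $\omega(\delta)=O(\delta^m)$. If $m<k+1$, then (iv) follows from (i). Otherwise $m\ge2$, and we take $\delta=c_0\rho^{(k+1)/m}$ with $c_0\in(0,1]$. For $\rho\le1$ we have $\rho\le\rho^{(k+1)/m}$, so

$$\frac{\omega(\delta)(\rho+\delta)}{\delta}=O\big(c_0^{m-1}\rho^{k+1}\big).$$

For a small fixed $c_0$, this term is absorbed in the left side of (3.3). What remains is $\rho^{k+(k+1)/m}=O(\varepsilon)$, which is (iv).

For (v), analyticity gives $F=F_y$ on all of $\mathcal A$. Hence $X^*=\hat X$ and $\omega\equiv0$, and we take $\delta=1$ in (3.3).

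Finally, if EB(1) holds at a solution, then that solution lies in $X^\circ$ by Lemma 2.2 and (2.2). If $F$ is $C^\infty$, then (3.8), which uses no error bound, gives $r(a)=O(\mathrm{dist}(a,X^*)^m)$ on bounded subsets of $\hat X$ for every $m$. Choosing $m>1/\gamma'$, we see that EB($\gamma'$) at a solution forces all nearby points of $\hat X$ to lie in $X^*$. □

Letting $m\to\infty$ in (iv) gives the following consequence.

**Corollary 3.1** *Suppose that $F$ is $C^\infty$. For $x^*\in X^*$, let $\gamma(x^*)$ be the supremum of the exponents $\gamma$ for which* EB($\gamma$) *holds at $x^*$, or zero if there is none. Then $\gamma(\cdot)$ is constant on $X^\circ$ and zero on $X^*\setminus X^\circ$.*

### 3.3 Sharpness

**Example 3.1** Let $k\ge1$ be real. For $x\in\Re^2$ write $t=x_1$ and $u=x_2-1$. Define $F:=E+\nabla\psi$, where

$$E(x):=\begin{pmatrix}-|u|^{k+1}/(k+1)\\ t\,|u|^{k-1}u\end{pmatrix},\qquad\psi(x):=\frac{7k}{(k+1)(k+2)}\sum_{j\in\{\pm1,\pm2\}}\max\{ju-t,0\}^{k+2}.$$

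The mapping $F$ is $C^1$. If $k$ is an odd integer, then $E$ is polynomial, and $F$ is $C^k$ with locally Lipschitzian derivatives of order $k$.

We check that $F$ is monotone. The function $\psi$ is convex, and the symmetric part of $E'(x)$ is $\mathrm{diag}(0,kt|u|^{k-1})$. So only the case $t<0$ needs attention, and by symmetry we may take $u\ge0$. The terms $j=1,2$ give

$$\nabla^2\psi(x)\succeq7k(|t|+|u|)^k\begin{pmatrix}2&-3\\-3&5\end{pmatrix}\succeq k(|t|+|u|)^kI,$$

because the displayed matrix has determinant $1$ and trace $7$. This dominates $k|t||u|^{k-1}$, so $F'(x)$ is positive semidefinite everywhere.

Since $F_1(x)\le-|u|^{k+1}/(k+1)$, every solution has $u=0$. Since $F$ vanishes when $u=0$ and $t\ge0$,

$$X^*=\hat X=X^\circ=\{(t,1)\mid t\ge0\}.$$

Near a solution with $t>0$ we have $F=E$, and $r(x)$ is of exact order $|u|^k$. Thus EB($1/k$) holds there, and no larger exponent is valid. On the other hand,

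$$r(0,1+u)=O(|u|^{k+1}),\qquad\mathrm{dist}\big((0,1+u),X^*\big)=|u| .$$

Hence no exponent above $1/(k+1)$ is valid at $x^*=(0,1)$. □

This example shows three things. First, Theorem 3.4 (i) is sharp for every $\gamma\in(0,1]$. Second, taking $k$ odd and large, Corollary 3.1 fails for $C^m$ mappings for every finite $m$.

Third, for $k=1$ the Jacobian is locally Lipschitzian, which is the smoothness assumed in [5]. Here $Q(y)=X^*$ at every solution $y\ne x^*$, whereas $Q(x^*)$ is the whole orthant. By Lemma 2.2, both EB(1) and (1.2) hold at every solution except $x^*$, and both fail at $x^*$. So twice differentiability cannot be weakened to a locally Lipschitzian Jacobian in Theorems 3.1–3.3 or in Theorem 3.4 (iii).

We close the section with some further observations.

- The set $X^\circ$ can be smaller than $X^*$ for $C^\infty$ mappings. Let $n=1$, with $F(x)=0$ for $x\le1$ and $F(x)=e^{-1/(x-1)}$ for $x>1$. Then $X^*=[0,1]$, $\hat X=[0,\infty)$ and $X^\circ=[0,1)$.

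- Monotonicity on the orthant alone is not enough. For $k=1$, the polynomial mapping $E$ is monotone on $\Re^2_+$. It has the same solutions as $F$, and the same Jacobians at these solutions. It is the Karush-Kuhn-Tucker mapping of the constraint $(x_2-1)^2/2\le0$ with zero objective function. By Theorem 3.2, its restriction to $\Re^2_+$ has no twice differentiable monotone extension to $\Re^2$.

- By Lemma 2.2, Assumption 3.2 of [5] follows from Assumption 3.1 of [5]. If $F$ is $C^2$ and $X^*$ is bounded, then both assumptions hold, for every possible limit $x^*$, exactly when condition (d) of Theorem 3.3 holds. Given one exact solution, (d) is a finite test.

- The proof of Theorem 3.2 uses only that any two solutions of the problem, or of a linearization, form a flat pair. Let $\mathcal B$ be any monotone set-valued mapping, and let $F$ be twice differentiable at the solutions of $0\in F(x)+\mathcal B(x)$. Then the solution set of $0\in F_y(x)+\mathcal B(x)$ is the same for all solutions $y$. In particular, the Jacobian of a twice differentiable monotone mapping has a constant null space on its zero set.

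## 4 Concluding Remarks

For an NCP whose mapping is monotone on $\Re^n$, we have shown how an error bound at one solution controls the error bounds at the others. If the mapping is twice differentiable, all linearizations at solutions share one solution set, and this polyhedron determines where the two error bounds used in [5] hold. Hölderian bounds propagate throughout $X^\circ$, with a loss in the exponent that is arbitrarily small for $C^\infty$ mappings and absent for analytic ones.

Two questions remain open.

(i) For $C^\infty$ mappings and $\gamma<1$, we have transferred every exponent below $\gamma$ to the relative boundary points in $X^\circ$, but not $\gamma$ itself. We do not know whether $\gamma$ always transfers, nor the best possible exponent in Theorem 3.4 (iv).

(ii) We have characterized the uniform bound (1.1) only when $X^*$ is bounded. For unbounded solution sets, our results give error bounds near each solution, and it would be useful to know how fast their constants can grow.
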